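\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\rmin}{r_{\min}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Nr}[1]{\left\|#1\right\|_{\bfr}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle_{\bfr}}
\newcommand{\Et}[1]{\mathbb{E}\left[#1\,\middle|\,\F_t\right]}

\title{A One-Step Proof of Almost Sure Convergence\\ for Distributed Optimization with Imperfect Information Sharing}
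\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that minimize a sum of convex functions over a noisy, time-varying network can use two step-sizes, one for the messages they receive and one for their subgradients. Reisizadeh, Gokhale, Touri, and Mohajer showed that this method brings all agents to a common minimizer almost surely. We give a short proof of their theorem. We add a weighted record of the last few iterations to the squared distance from a minimizer, and show that the sum satisfies a one-step descent inequality like that of the centralized subgradient method. Consensus and optimality then follow together from the Robbins--Siegmund theorem, the only result we quote. No product of weight matrices and no consensus rate is needed. The proof also removes the two step-size conditions that depend on the network.
\end{abstract}

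\section{Introduction}

In distributed optimization, each agent of a network knows one term of a separable cost function, and the agents look for a common minimizer by exchanging messages. The basic method combines averaging with local subgradient steps~\cite{NO}. When messages are quantized or corrupted by noise, the averaging step has to be damped as well. This gives a method with two time scales: a step-size $\alpha(t)$ for the subgradients and a step-size $\beta(t)$ for the received information.

Srivastava and Nedi\'c~\cite{SN} proved almost sure convergence of such a method for \textit{i.i.d.}\ weight matrices with a symmetric mean. Mean-square rates for \textit{strongly convex} costs over time-varying graphs are obtained in~\cite{RTM}. Jointly connected random graphs are treated in~\cite{LFF}, under different step-size conditions, by first proving a decay rate for the consensus error. More recently, \cite{WWC} analyzes a noise-robust method on a \textit{fixed} digraph through coupled recursions for the optimality, consensus, and tracking errors. A one-step analysis of gradient tracking over time-varying graphs is given in~\cite{Alg}. It assumes that products of weight matrices contract over windows, and builds a norm from these products.

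Our subject is the main theorem of Reisizadeh, Gokhale, Touri, and Mohajer~\cite{RGTM}, which gives almost sure convergence for \textit{nonsmooth convex} costs over \textit{directed} graphs that are connected only over windows of $B$ iterations. Theirs is the only proof of it that we know; our comparisons refer to its arXiv version. That proof has four stages. It establishes a contraction estimate for products of $B$ damped weight matrices. It then shows that the consensus error converges along each residue class modulo $B$. Next, it derives a rate for this error from a bound in~\cite{RTM} and a lemma on sums of products, and deduces that the $B$ limits vanish. Finally, a further supermartingale argument treats the average state.

In this paper, one inequality replaces all four stages. By the triangle inequality, agents can be far apart now only if, during the last $B$ iterations, some edge joined distant states or some agent moved far. We store these two quantities in the Lyapunov function. Storing them costs an amount of order $\alpha(t)$ times their size, while averaging releases $\beta(t)$ times the squared edge disagreement. The net cost is of order $\alpha^2(t)/\beta(t)+\beta^2(t)$, which is summable. The dynamics is never unrolled, and the average state is never introduced.

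The tools have earlier sources. The total squared distance of the agents from a minimizer is a standard Lyapunov function~\cite{SN,LFF}, and the balance between the two step-sizes appears in~\cite{SN}. A linearly weighted sum of recent increments is the Lyapunov--Krasovskii device for delay systems; we borrow it from the analysis of asynchronous iterations in~\cite{ARock}. The closing step is the usual one for stochastic quasi-Fej\'er sequences~\cite{CP}. Our contribution is to treat joint connectivity as a delay, which makes a separate analysis of consensus unnecessary.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:prelims} contains the Robbins--Siegmund theorem and two elementary lemmas, proved in the Appendix. The results are proved in Sections~\ref{sec:proof} and~\ref{sec:prop}, and Section~\ref{sec:conclusion} concludes.

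{\bf Notation}. Let $[n]=\{1,\ldots,n\}$. Points of $\R^d$ are rows with Euclidean norm $\norm{\cdot}$, and $\ones\in\R^n$ is the column of ones. Given a positive stochastic vector $\bfr$ with least entry $\rmin$, and matrices $P,Q\in\R^{n\times d}$ with rows $P_i,Q_i$, we write $\ip{P}{Q}=\sum_i r_i\langle P_i,Q_i\rangle$ and $\Nr{P}^2=\ip{P}{P}$. For any sequence, $\Delta a(t)=a(t+1)-a(t)$.

\section{Problem Formulation}\label{sec:problem}
We recall the model of~\cite{RGTM} and then list the hypotheses.

\subsection{Problem Statement}
There are $n\geq 2$ agents, and agent $i$ knows a function $f_i:\R^d\to\R$. They wish to minimize $f=\sum_{i=1}^n r_if_i$, where $r_i>0$ and $\sum_i r_i=1$. Communication at time $t\geq 1$ is described by a weight matrix $W(t)$ with edge set $\mathcal{E}(t)=\{(j,i):W_{ij}(t)>0\}$. Agent $i$ holds a state $\bfx_i(t)$, receives a weighted average of states corrupted by noise $\bfe_i(t)$, and sets
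\begin{equation}\label{eq:update}
\bfx_i(t+1)=(1-\beta(t))\bfx_i(t)+\beta(t)\Big(\sum_{j=1}^nW_{ij}(t)\bfx_j(t)+\bfe_i(t)\Big)-\alpha(t)\bfg_i(t),
\end{equation}
where $\bfg_i(t)$ is a subgradient of $f_i$ at $\bfx_i(t)$. The initial states are arbitrary. If $X(t)$, $E(t)$, and $G(t)$ are the matrices with rows $\bfx_i(t)$, $\bfe_i(t)$, and $\bfg_i(t)$, then~\eqref{eq:update} reads
\begin{equation}\label{eq:matrix}
\Delta X(t)=\beta(t)(W(t)-I)X(t)+\beta(t)E(t)-\alpha(t)G(t).
\end{equation}

\subsection{Assumptions}
The first three assumptions are those of~\cite{RGTM}. The fourth is weaker than theirs.

\begin{asm}[Noise]\label{asm:noise}
Let $\F_t=\sigma(X(1),\ldots,X(t))$. There is $\gamma>0$ such that $\Et{\bfe_i(t)}=0$ and $\Et{\norm{\bfe_i(t)}^2}\leq\gamma$ for all $i$ and $t$.
\end{asm}

\begin{asm}[Connectivity]\label{asm:graph}
There are $\eta\in(0,1]$ and an integer $B\geq1$ such that, for all $t\geq1$,
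\begin{enumerate}[(a)]
\item $W(t)$ has non-negative entries, $W(t)\ones=\ones$, and $\bfr^TW(t)=\bfr^T$;
\item every positive entry of $W(t)$ is at least $\eta$;
\item the edges in $\mathcal{E}(t+1)\cup\cdots\cup\mathcal{E}(t+B)$ form a strongly connected graph on $[n]$.
\end{enumerate}
\end{asm}

\begin{asm}[Objective Functions]\label{asm:function}
Each $f_i$ is convex with all subgradients of norm at most $L$, and hence is $L$-Lipschitz. The set $\Xs$ of minimizers of $f$ is non-empty. We write $f^\star=\min f$.
\end{asm}

\begin{asm}[Step-sizes]\label{asm:step}
The step-sizes are positive, $\{\alpha(t)\}$ is non-increasing, and
\[
\sum_{t=1}^\infty\alpha(t)=\infty,\qquad
\sum_{t=1}^\infty\beta^2(t)<\infty,\qquad
\sum_{t=1}^\infty\frac{\alpha^2(t)}{\beta(t)}<\infty.
\]
\end{asm}

\begin{remark}\label{rem:asm}
Assumption~4 of~\cite{RGTM} contains these conditions. (Positivity is implicit there: a non-increasing sequence with sum $+\infty$ is positive, and the third series then forces $\beta(t)\neq0$.) It also requires that $\sum_t\alpha^2(t)<\infty$, that $\{\beta(t)\}$ be non-increasing with values in $[0,1]$, and that for large $t$
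\begin{equation}\label{eq:extra}
-\Delta\beta(t)\leq c_1\beta^2(t),\qquad -\Delta\alpha(t)\leq c_2\alpha(t)\beta(t),
\end{equation}
with $c_1,c_2$ small in terms of $\eta,\rmin,B$, and $n$. We do not assume any of this.
\end{remark}

\section{Main Results}\label{sec:main}
By Remark~\ref{rem:asm}, the following statement contains~\cite[Theorem~1]{RGTM}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:noise}--\ref{asm:step}, there is a random point $\tilde{\bfx}\in\Xs$ such that, almost surely, the states of~\eqref{eq:update} satisfy $\lim_{t\to\infty}\bfx_i(t)=\tilde{\bfx}$ for all $i\in[n]$.
\end{theorem}

We prove it in Section~\ref{sec:proof}. For polynomially decaying step-sizes, it gives the range of exponents in~\cite[Proposition~1]{RGTM} without requiring exact power laws.

\begin{prop}\label{prop:power}
Let Assumptions~\ref{asm:noise}--\ref{asm:function} hold, and let $\mu>\frac12$ and $\frac12(1+\mu)<\nu\leq1$. Suppose that $\{\alpha(t)\}$ is non-increasing, and that $t^\nu\alpha(t)$ and $t^\mu\beta(t)$ stay between two positive constants. Then the conclusion of Theorem~\ref{thm:main} holds.
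\end{prop}

\begin{remark}
The proposition covers the staircase schedule $\alpha(t)=2^{-k}$, $\beta(t)=2^{-3k/4}$ for $2^k\leq t<2^{k+1}$. This schedule violates both inequalities in~\eqref{eq:extra} at $t=2^{k+1}-1$ for all large $k$, whatever $c_1$ and $c_2$ are. So Assumption~\ref{asm:step} is strictly weaker than the original one.
\end{remark}

\section{The Preliminaries}\label{sec:prelims}
We use the following special case of the Robbins--Siegmund theorem.

\begin{theorem}[\cite{RS}]\label{thm:RS}
Let $v(t)$ and $w(t)$, $t\geq t_0$, be non-negative, integrable, and adapted to a filtration $\{\F_t\}$. Suppose that $\Et{v(t+1)}\leq v(t)-w(t)+z(t)$ for constants $z(t)\geq0$ with $\sum_tz(t)<\infty$. Then, almost surely, $v(t)$ has a finite limit and $\sum_tw(t)<\infty$.
\end{theorem}

The next two lemmas hold under Assumption~\ref{asm:graph} for any sequence of matrices $X(t)$; they do not use the dynamics. Define the \textit{edge disagreement}
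\[
q(t):=\Big(\sum_{i,j}r_iW_{ij}(t)\norm{\bfx_i(t)-\bfx_j(t)}^2\Big)^{1/2}.
\]
The first lemma records the classical formula for the Dirichlet form of a Markov chain.

\begin{lemma}\label{lem:energy}
For every $t\geq1$ and $\bfy\in\R^d$,
\[
2\ip{X(t)-\ones\bfy}{(W(t)-I)X(t)}=-q^2(t)
\qquad\text{and}\qquad
\Nr{(W(t)-I)X(t)}\leq q(t).
\]
\end{lemma}

The second lemma is our only use of connectivity. It bounds the distance between agents by the disagreement and the movement in the last $B$ iterations, measured by
\[
h(t):=q(t)+\Nr{\Delta X(t)},\qquad m(t):=\sum_{k=1}^Bh(t-k).
\]

\begin{lemma}\label{lem:path}
Let $K:=2n/\sqrt{\eta\rmin}$. Then $\norm{\bfx_i(t)-\bfx_1(t)}\leq Km(t)$ for all $i\in[n]$ and $t\geq B+2$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We prove one descent inequality and then read off the convergence. We may assume that $X(1)$ is bounded, since conditioning on an event $\{\Nr{X(1)}\leq N\}\in\F_1$ preserves the assumptions and these events exhaust the probability space. Every $X(t)$ is then square integrable, by~\eqref{eq:matrix}. As $\beta(t)\to0$, we can fix $t_0\geq B+2$ with $\beta(t)\leq\frac1{12}$ for $t\geq t_0$.

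\subsection{One-Step Descent of a Lyapunov Function}
Fix $\bfx^\star\in\Xs$ and let $M:=2LK+2$. For $t\geq t_0$, define
\begin{align*}
H(t)&:=\sum_{k=1}^B(B+1-k)\,h(t-k),\\
V(t)&:=\Nr{X(t)-\ones\bfx^\star}^2+M\alpha(t)H(t),\\
u(t)&:=f(\bfx_1(t))-f^\star+m(t).
\end{align*}
These are non-negative, integrable, and $\F_t$-measurable. We claim that
\begin{equation}\label{eq:descent}
\Et{V(t+1)}\leq V(t)-2\alpha(t)u(t)+6\gamma\beta^2(t)+(L^2+M^2B^2)\frac{\alpha^2(t)}{\beta(t)}.
\end{equation}

We omit the argument $t$ in the proof of the claim. The subgradient inequality, the Lipschitz property, and Lemma~\ref{lem:path} give
\[
\ip{X-\ones\bfx^\star}{G}\geq\sum_{i=1}^nr_i\big(f_i(\bfx_i)-f_i(\bfx^\star)\big)\geq f(\bfx_1)-f^\star-LKm.
\]
Expanding the square and using~\eqref{eq:matrix} and Lemma~\ref{lem:energy}, we therefore get
\begin{align}\label{eq:distance}
\Delta\Nr{X-\ones\bfx^\star}^2&=2\ip{X-\ones\bfx^\star}{\Delta X}+\Nr{\Delta X}^2\nonumber\\
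&\leq\xi-\beta q^2-2\alpha\big(f(\bfx_1)-f^\star\big)+2LK\alpha m+\Nr{\Delta X}^2,
\end{align}
where $\xi:=2\beta\ip{X-\ones\bfx^\star}{E}$ satisfies $\Et{\xi}=0$.

In passing from $H(t)$ to $H(t+1)$, the term $h(t)$ enters with weight $B$ and each of the $B$ old weights drops by one. Thus $\Delta H=Bh-m$. Since $\alpha$ is non-increasing and $H\geq0$,
\begin{align}\label{eq:memory}
\Delta(M\alpha H)&\leq-M\alpha m+MB\alpha\big(q+\Nr{\Delta X}\big)\nonumber\\
&\leq-M\alpha m+\frac\beta2q^2+\frac\beta2\Nr{\Delta X}^2+M^2B^2\frac{\alpha^2}{\beta},
\end{align}
where we used $ab\leq\frac{a^2}{2\beta}+\frac{\beta b^2}{2}$ twice, with $a=MB\alpha$. Adding~\eqref{eq:distance} and~\eqref{eq:memory}, with $M=2LK+2$ and $\beta\leq 2$, yields
\begin{equation}\label{eq:sum}
\Delta V\leq\xi-2\alpha u-\frac\beta2q^2+2\Nr{\Delta X}^2+M^2B^2\frac{\alpha^2}{\beta}.
\end{equation}
Finally, $\Nr{\Delta X}\leq\beta q+\beta\Nr{E}+L\alpha$ by~\eqref{eq:matrix} and Lemma~\ref{lem:energy}. Hence Assumption~\ref{asm:noise} and $\beta\leq\frac1{12}$ give
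\[
2\,\Et{\Nr{\Delta X}^2}\leq6\big(\beta^2q^2+\gamma\beta^2+L^2\alpha^2\big)\leq\frac\beta2q^2+6\gamma\beta^2+L^2\frac{\alpha^2}{\beta}.
\]
Taking conditional expectations in~\eqref{eq:sum} proves~\eqref{eq:descent}.

\subsection{Convergence of the States to a Common Minimizer}
The last two terms of~\eqref{eq:descent} are summable by Assumption~\ref{asm:step}. Apply Theorem~\ref{thm:RS} for each $\bfx^\star$ in a countable dense subset $\mathcal{D}$ of $\Xs$. With probability one, $\sum_t\alpha(t)u(t)<\infty$ and $V(t)$ converges for every $\bfx^\star\in\mathcal{D}$. Fix such an outcome. Since $0\leq\alpha(t)H(t)\leq B\alpha(t)u(t)\to0$, the distance $\Nr{X(t)-\ones\bfx^\star}$ converges for every $\bfx^\star\in\mathcal{D}$. In particular, $\{X(t)\}$ is bounded.

Because $\sum_t\alpha(t)=\infty$, there is a subsequence along which $u(t)\to0$ and $\bfx_1(t)$ converges to some $\tilde{\bfx}$. Along it, $f(\bfx_1(t))\to f^\star$ and $m(t)\to0$. The first limit gives $\tilde{\bfx}\in\Xs$. The second, with Lemma~\ref{lem:path}, gives $X(t)\to\ones\tilde{\bfx}$ along the subsequence. So for $\bfx^\star\in\mathcal{D}$ the limit of $\Nr{X(t)-\ones\bfx^\star}$ equals $\norm{\tilde{\bfx}-\bfx^\star}$, and the triangle inequality gives
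\[
\limsup_{t\to\infty}\Nr{X(t)-\ones\tilde{\bfx}}\leq2\inf_{\bfx^\star\in\mathcal{D}}\norm{\tilde{\bfx}-\bfx^\star}=0.
\]
As every $r_i$ is positive, $\bfx_i(t)\to\tilde{\bfx}$ for all $i\in[n]$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:power}}\label{sec:prop}
The terms of the three series in Assumption~\ref{asm:step} are within constant factors of $t^{-\nu}$, $t^{-2\mu}$, and $t^{-(2\nu-\mu)}$. Since $\nu\leq1$, $2\mu>1$, and $2\nu-\mu>1$, the first series diverges and the other two converge. Hence Theorem~\ref{thm:main} applies. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}
We derived the almost sure convergence theorem of~\cite{RGTM} from a single descent inequality, under fewer conditions on the step-sizes. The network enters only through an energy identity and the triangle inequality along a path. It is natural to ask whether the same treatment of connectivity shortens the analysis of push-sum and gradient tracking methods with noisy links.

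\appendix
\section*{Appendix: Proof of Preliminaries}

{\it Proof of Lemma~\ref{lem:energy}}:
We omit $t$. Row $i$ of $(W-I)X$ is $\sum_jW_{ij}(\bfx_j-\bfx_i)$, so the inequality follows from the convexity of $\norm{\cdot}^2$. For the identity, multiply
\[
2\langle\bfx_i-\bfy,\,\bfx_j-\bfx_i\rangle=\norm{\bfx_j-\bfy}^2-\norm{\bfx_i-\bfy}^2-\norm{\bfx_i-\bfx_j}^2
\]
by $r_iW_{ij}$ and sum over $i$ and $j$. The first two terms on the right cancel, because $\sum_ir_iW_{ij}=r_j$ and $\sum_jr_iW_{ij}=r_i$. \hfill$\blacksquare$

\medskip
\noindent{\it Proof of Lemma~\ref{lem:path}}:
Suppose that $W_{ij}(s)>0$ for some $s$ with $t-B\leq s\leq t-1$. Then $r_iW_{ij}(s)\geq\eta\rmin$, and so
\begin{align*}
\norm{\bfx_i(t)-\bfx_j(t)}
&\leq\norm{\bfx_i(s)-\bfx_j(s)}+\sum_{k=s}^{t-1}\big(\norm{\Delta\bfx_i(k)}+\norm{\Delta\bfx_j(k)}\big)\\
&\leq\frac{q(s)}{\sqrt{\eta\rmin}}+\frac{2}{\sqrt{\rmin}}\sum_{k=s}^{t-1}\Nr{\Delta X(k)}
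\leq\frac{2m(t)}{\sqrt{\eta\rmin}}.
\end{align*}
By Assumption~\ref{asm:graph}-(c), every agent is joined to agent $1$ by a path of fewer than $n$ such edges. Summing along the path proves the lemma. \hfill$\blacksquare$

\end{document}
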